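# Hardness of multi-commodity connected facility leasing with time windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lima, San Felice and Lee gave constant-factor approximation algorithms for single- and multi-commodity connected facility leasing with scale factor 1, and suggested allowing each request to be served within a time window. We show that their multi-commodity result does not extend to this model unless P = NP. Suppose that each instant lies in at most $W$ distinct windows. For every fixed $W\ge2$, it is NP-hard to achieve any constant factor below $W$, even with scale factor 1, one leasing type and a tree metric. With $n$ requests, no factor $\mathrm O(\lg^c n)$ with $c<1$ is possible unless NP has quasi-polynomial-time algorithms. For scale factor 1 we give an $\mathrm O(\min\{W,\lg n\})$-approximation, and an $\mathrm O(\lg W)$-approximation for the single-commodity problem. The lower bounds also hold when facilities are free and core edges are leased, which gives the Steiner forest problem with time windows. On graphs of treewidth 2, its approximation threshold is exactly $W$ unless P = NP.

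**Keywords:** leasing optimization, connected facility location, multi-commodity, time windows, hardness of approximation

## 1 Introduction

In a **leasing problem**, a resource is available only during the period for which it was paid. Requests usually have to be served when they arrive. If each request has a **time window** instead, then a solution can save money by postponing some requests so that they share leases. We study how much harder this freedom makes it to find a good solution.

Meyerson [15] introduced the leasing model, and Anthony and Gupta [1] studied offline leasing versions of network design problems. Nagarajan and Williamson [16] gave a primal-dual 3-approximation for the **facility leasing problem** (FLe). Li *et al.* [13] added time windows to online leasing problems.

De Lima, San Felice and Lee [14] studied problems in which leased facilities are joined by core edges, which cost $M$ times their length. For $M=1$, they obtained a 7.39-approximation for the **connected facility leasing problem** (CFLe). They also obtained an 8-approximation for the **multi-commodity connected facility leasing problem** (MCFLe), in which a request is a pair of clients. In the **multi-commodity leasing-connected facility leasing problem** (MLeCFLe) the core edges are leased as well. For this problem they gave an $\mathrm O(\lg n)$-approximation when the smallest scale factor is 1, where $n$ is the number of requests. They proposed time windows as a direction for further work.

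Time windows have been studied in network design when each purchase lasts for a single instant. For the Steiner tree problem with time windows over $T$ instants, Bosman and Olver [4] gave an $\mathrm O(\lg\lg\min\{|V|,T\})$-approximation, building on work of Nagarajan and Shi [17]. Here $V$ is the vertex set. For the **Steiner forest problem with time windows** (SF-W), Azar and Touitou [2] gave a polynomial-time $\mathrm O(\lg|V|)$-competitive online algorithm, which is also an offline approximation.

For the offline multi-commodity problems with windows and scale factor 1, the only hardness factors we know of in the literature are the constants inherited from facility location [9] and Steiner tree [5]. Khodaverdian *et al.* [12] proved larger factors for a different temporal model, in which the graph itself changes over time.

### 1.1 Our contribution

We denote the versions with time windows by CFLe-W, MCFLe-W and MLeCFLe-W. They are not formalized in [14]. We let each request choose one instant of its window, at which it pays the connection cost defined in [14]. In particular, the two clients of a pair are served at the same instant.

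The **overlap** of an instance is the largest number of distinct windows that contain a common instant. Throughout, $W\ge2$ is an upper bound on the overlap. The problems of [14] have overlap 1. Our lower bounds limit how far the guarantees of [14] can be extended; they do not apply to the problems without windows.

With a single commodity, windows are mild. In Section 2 we give an $\mathrm O(\lg W)$-approximation for CFLe-W with $M=1$.

Our main result, in Section 3, is that pairs make the dependence on $W$ exponentially worse. For each fixed $W$, MCFLe-W is NP-hard to approximate within any constant smaller than $W$. This holds with $M=1$, a single leasing type and a tree metric. On the same class of instances we obtain three further bounds:

- a factor of $\Omega(\lg T/\lg\lg T)$ is NP-hard for each large fixed $T$;
- there is no $\mathrm O(\lg^c n)$-approximation with $c<1$ unless $\mathrm{NP}\subseteq\mathrm{QP}$;
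- there is no $\mathrm o(\lg n/(\lg\lg n)^2)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

Here QP is deterministic quasi-polynomial time, and $\mathrm{SUBEXP}=\bigcap_{\xi>0}\mathrm{DTIME}(2^{N^\xi})$. For $M=1$ we also give an $\mathrm O(\min\{W,\lg T,\lg n\})$-approximation, so these bounds are tight up to constant or doubly logarithmic factors.

In Section 4 we prove the same lower bounds for SF-W, which is a special case of MLeCFLe-W. Thus, unless $\mathrm{NP}\subseteq\mathrm{QP}$, the doubly logarithmic factor of [4] has no deterministic counterpart for forests. Table 1 summarizes the results in terms of $W$.

**Table 1.** Approximation factors with overlap at most $W$. The last column is for fixed $W$.

| problem | without windows | with windows | NP-hard with windows |
|---|---|---|---|
| CFLe, $M=1$ | 7.39 [14] | $\mathrm O(\lg W)$ | not studied here |
| MCFLe, $M=1$ | 8 [14] | $24W$ | any constant below $W$ |
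| Steiner forest, treewidth 2 | 1 [3] | $W$ | any constant below $W$ |

Our reductions build $W$ levels of requests. If a given graph is 3-colorable, then one lease can serve all the levels at once. If the graph is far from 3-colorable, then the two ends of the requests cannot be synchronized cheaply, and on average a lease is useful for about one level.

Several ingredients come from earlier work. Feige *et al.* [7] used the symmetry of 3-coloring to obtain many disjoint labelings. Our Lemma 1 adapts the analytic approach to parallel repetition of Dinur and Steurer [6]. Halperin and Krauthgamer [10] placed a fresh copy of a hard instance at each level of a recursion. Our two metrics are variants of those in the online lower bounds of Fotakis [8] and of Imase and Waxman [11].

## 2 Connected facility leasing with time windows

An instance of CFLe-W has a complete graph $G=(V,E)$ with a metric $d$, facilities $F\subseteq V$, a root $r\in F$, a scale factor $M\ge1$, and leasing lengths $\delta_1,\dots,\delta_K$. The instants are $[T]=\{1,\dots,T\}$ and, as in [14], they are listed in the input. A **lease** $\ell=(f,k,\hat t)$ makes $f$ **active** during $[\hat t,\hat t+\delta_k)$. It costs $\gamma_\ell=\gamma^f_k$, and leases of $r$ are free.

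A request $p=(j_p,I_p)$ consists of a client $j_p\in V$ and an interval $I_p\subseteq[T]$. In all our problems a request may be repeated, and its copies count as separate requests. A solution chooses a set $X$ of leases and assigns each request to a lease of $X$ that is active at some instant of its window. It also chooses a set $\mathcal T$ of core edges that connects the leased facilities to $r$.

The cost of a solution is $L+C+S$. Here $L$ is the cost of the leases, $C$ is the total distance from the clients to their assigned facilities, and $S=M\cdot d(\mathcal T)$. We write $L^*,C^*,S^*$ for these costs in an optimum solution.

If we ignore the core, we get the following relaxation. The variable $x_{p\ell}$ exists only when $\ell$ is active at some instant of $I_p$, and $d(j_p,\ell)$ is the distance from $j_p$ to the facility of $\ell$.

$$\min\ \sum_\ell\gamma_\ell y_\ell+\sum_{p,\ell}d(j_p,\ell)\,x_{p\ell}\quad\text{subject to}\quad\sum_\ell x_{p\ell}=1,\quad 0\le x_{p\ell}\le y_\ell,\quad y_\ell\ge0.\tag{1}$$

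When every window is a single instant, the algorithm of [16] returns an integral solution that costs at most three times the value of (1). Algorithm 1 combines it with the filtering of Shmoys, Tardos and Aardal [19], a sample-and-repair step in the spirit of [17], and the core construction of [14].

> 1. Compute an optimum solution $(x,y)$ of (1).
> 2. For each request $p$, choose one of three kinds of leases that carries at least $1/3$ of $x_p$: those active at the first instant of $I_p$, those active at its last instant, or those whose period is contained in $I_p$. Restrict $x_p$ to that kind and rescale it to sum to 1. Finally, triple $y$.
> 3. Move the requests of the first two kinds to the corresponding instants, and serve them with the algorithm of [16].
> 4. For each remaining $p$, let $C_p=\sum_\ell d(j_p,\ell)x_{p\ell}$ and $B_p=\{\ell:x_{p\ell}>0,\ d(j_p,\ell)\le2C_p\}$.
> 5. Scan these requests by nondecreasing $C_p$. Make $p$ a *center* if $B_p$ is disjoint from $B_{p'}$ for every earlier center $p'$ with the same window.
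> 6. Take each lease $\ell$ independently with probability $\min\{1,2y_\ell\ln W\}$. For each center $p$ such that no lease of $B_p$ was sampled, take a cheapest lease of $B_p$.
> 7. Assign each request to a closest eligible lease and discard the unused leases. As the core, buy a minimum spanning tree on $r$ and the clients, and an edge from each client to its facility.
>
> **Algorithm 1:** Approximation algorithm for CFLe-W.

**Theorem 1.** *If $M=1$, then Algorithm 1 is an $\mathrm O(\lg W)$-approximation in expectation, and it can be derandomized.*

*Proof.* The value $\Lambda$ of (1) is at most $L^*+C^*$. Every lease that is eligible for $p$ is of one of the three kinds, so Step 2 is well defined. It produces a feasible solution of value at most $3\Lambda$. Hence Step 3 costs at most $9\Lambda$.

By Markov's inequality, $\sum_{\ell\in B_p}y_\ell\ge1/2$. So the sample misses $B_p$ with probability at most $1/W$, and a cheapest lease of $B_p$ costs at most $2\sum_{\ell\in B_p}\gamma_\ell y_\ell$. The period of a lease is contained in at most $W$ distinct windows, and for each of them the lease belongs to $B_p$ for at most one center $p$. The expected cost of Step 6, counting each repair separately, is therefore at most $(2\ln W+2)\sum_\ell\gamma_\ell y_\ell$. This expectation can be computed exactly after any of the random choices are fixed, so the method of conditional expectations applies.

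Each request $p$ of the third kind shares a lease with a center $p'$ that has the same window and $C_{p'}\le C_p$. The lease taken in $B_{p'}$ is eligible for $p$, and its distance from $j_p$ is at most $2C_p+4C_{p'}\le6C_p$. Thus $L+C=\mathrm O(\lg W)\cdot\Lambda$.

The optimum core and the optimum client edges together connect all clients to $r$. Hence the spanning tree costs at most $2(S^*+C^*)$, and $S\le2(S^*+C^*)+C$. □

## 3 Multi-commodity connected facility leasing with time windows

In MCFLe-W there is no root, and a request is a triple $p=(u_p,v_p,I_p)$. A solution consists of a set $X$ of leases, a core forest $\mathcal T$, and an instant $t_p\in I_p$ for each request.

Let $X_t$ be the set of facilities active at instant $t$. Following [14], let $d_{X,\mathcal T}(u,v,t)$ be the distance from $u$ to $v$ after an edge of length zero is added between any two facilities of $X_t$ that lie in the same tree of $\mathcal T$. The objective is $L+C+S$, where now $C=\sum_p d_{X,\mathcal T}(u_p,v_p,t_p)$. A path that uses an added edge must first reach $X_t$ and must finally leave it, so

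$$d_{X,\mathcal T}(u,v,t)\ \ge\ \min\{d(u,v),\ d(u,X_t)+d(v,X_t)\}.\tag{2}$$

We begin with the upper bound, which uses standard decompositions of interval families. Suppose that each request is given an **anchor**, which is an instant of its window. A class of requests is **separated** if any two of its requests with different anchors have disjoint windows. We use two partitions into separated classes.

(A) Color the distinct windows greedily with $W$ colors, so that windows of the same color are disjoint. Anchor each request at its first instant. Each color gives one class.

(B) Take a median $t$ of the distinct right endpoints of the windows, and anchor at $t$ all requests whose windows contain $t$. Recurse on the windows entirely before $t$ and on those entirely after $t$. Each recursion depth gives one class, so there are at most $1+\lg\min\{n,T\}$ classes.

> 1. Of the partitions (A) and (B), take one with fewer classes.
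> 2. For each class, move its requests to their anchors and run the 8-approximation for MCFLe with $M=1$ [14, Theorem 4].
> 3. Return all the leases and a spanning forest of the union of the cores. Serve each request at its anchor.
>
> **Algorithm 2:** Approximation algorithm for MCFLe-W.

**Theorem 2.** *If $M=1$, then Algorithm 2 is a $24\min\{W,\,1+\lg n,\,1+\lg T\}$-approximation.*

*Proof.* Taking unions does not increase any connection cost. So it suffices to show that each anchored class has a solution of cost at most $3L^*+C^*+S^*$.

Fix a class. For each anchor $t$, let $J_t$ be the union of the windows anchored at $t$. These sets are pairwise disjoint intervals. Consider a lease $(f,k,\hat t)$ of an optimum solution, with period $J$. If $J_t$ meets $J$ and $t\notin J$, then $J_t$ contains the first or the last instant of $J$. Hence there are at most two such anchors $t$, and for each of them we add the lease $(f,k,t)$.

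Now every facility that is active when the optimum serves a request of the class is also active at the anchor of that request. We keep the optimum core, so no connection cost increases. □

The rest of this section shows that little more is possible.

**Theorem 3.** *The following hold for MCFLe-W restricted to tree metrics with $M=1$, $K=1$ and $\delta_1=1$.*

*(a) For every fixed integer $W\ge2$ and every fixed $\alpha<W$, it is NP-hard to approximate instances of overlap at most $W$ within a factor of $\alpha$.*

*(b) There is a constant $c_0>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to approximate instances with $T$ instants within a factor of $c_0\lg T/\lg\lg T$.*

*(c) There is no polynomial-time $\mathrm O(\lg^cn)$-approximation for any $c<1$ unless $\mathrm{NP}\subseteq\mathrm{QP}$. There is no polynomial-time $\mathrm o(\lg n/(\lg\lg n)^2)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Both statements also hold with $|V|$ in place of $n$.*

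The proof uses only one external result. A graph is **$\eta$-far** if every coloring of its vertices with three colors leaves at least an $\eta$ fraction of its edges monochromatic.

**Theorem 4 ([18]).** *There is a constant $\eta\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from $\eta$-far graphs.*

Fix a graph $H$ with $N\ge2$ edges and no isolated vertices. Fix also $W\ge2$ and $\varepsilon\le1/8$ such that $1/\varepsilon$ is an integer. Put
$$\beta=\varepsilon/W,\qquad\theta=1-\eta/15.$$
Let $m$ be the least integer with $\theta^{m/2}\le\beta$, so that $m=\mathrm O(\lg(W/\varepsilon))$.

**Questions, labels and signals.** Order the ends of each edge of $H$ as $e=(e^1,e^2)$. Let $\Sigma$ be the set of the six pairs $a=(a^1,a^2)$ of distinct colors. For $s\in\{0,1,2\}$, define
$$\varphi(e,a,s)=\begin{cases}*&\text{if }s=0,\\(e^s,a^s)&\text{if }s\in\{1,2\}.\end{cases}$$
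Thus $\varphi$ reveals either nothing, or one end of $e$ together with its color. We give its values the weights $\nu(*)=1/3$ and $\nu(v,c)=\deg(v)/(3N)$.

Now take $m$ coordinates. The **questions** are $Q=E(H)^m$, the **labels** are $A=\Sigma^m$, and the **views** are $U=\{0,1,2\}^m$. Let $q=|A|=6^m$. Applying $\varphi$ in each coordinate gives a map $\varphi:Q\times A\times U\to Y$, whose values we call **signals**. The weight $\nu(z)$ of a signal is the product of the weights of its coordinates. Weights of sets are always sums of the weights of their elements.

**Lemma 1.** *(i) If $H$ is 3-colorable, then there are labelings $\sigma_0,\dots,\sigma_{q-1}:Q\to A$ with two properties. For every $x\in Q$, we have $\{\sigma_0(x),\dots,\sigma_{q-1}(x)\}=A$. For every $j$, the set $\{\varphi(x,\sigma_j(x),s):x\in Q,\ s\in U\}$ has weight 1.*

*(ii) If $H$ is $\eta$-far, then for all $Q'\subseteq Q$, $\sigma:Q'\to A$ and $Y'\subseteq Y$,*
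$$\Pr_{x\in Q,\,s\in U}\big[x\in Q'\text{ and }\varphi(x,\sigma(x),s)\in Y'\big]\ \le\ \beta\left(\frac{|Q'|}{|Q|}+\nu(Y')\right).$$

*Proof.* (i) Let $\chi$ be a proper coloring. Each of the $q$ tuples $(\pi_1,\dots,\pi_m)$ of permutations of the colors defines a labeling: an edge $e$ in coordinate $i$ receives the pair $(\pi_i\chi(e^1),\pi_i\chi(e^2))$. For a fixed question, this is a bijection from tuples to labels. For a fixed tuple, the signals obtained are those whose $i$-th coordinate is $*$ or some $(v,\pi_i\chi(v))$, for every $i$. Their total weight is $\big(\frac13+\sum_v\frac{\deg v}{3N}\big)^m=1$.

(ii) For $h:Q\times A\to\mathbb R_+$, define $\bar h(x)=\sum_ah(x,a)$ and
$$(P_mh)(z)=\frac1{\nu(z)}\ \mathbb E_{x,s}\sum_{a:\ \varphi(x,a,s)=z}h(x,a),\qquad\Phi_m(h)=\sum_z\nu(z)\,(P_mh)(z)^2.$$
We claim that, for every number $m\ge1$ of coordinates,
$$\Phi_m(h)\le\theta^m\,\mathbb E_x\,\bar h(x)^2.\tag{3}$$

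Let $m=1$ and put $g=\bar h$. The function $\Phi_1$ is convex, and the functions $h$ with a given $g$ form a product of simplices. So we may assume that each $h(e,\cdot)$ is supported on a single label $\sigma(e)$.

Choose a vertex $v$ with probability proportional to its degree. Then choose two edges $e,e'$ at $v$, uniformly and independently. Each of $e$ and $e'$ is uniform in $E(H)$. Let $D$ be the indicator of the event that $\sigma(e)$ and $\sigma(e')$ give different colors to $v$. Then
$$\Phi_1(h)=\tfrac13(\mathbb Eg)^2+\tfrac23\,\mathbb E[g(e)g(e')(1-D)]\ \le\ \tfrac13(\mathbb Eg)^2+\tfrac23\,\mathbb E[g(e)^2(1-D)],$$
where we used $2g(e)g(e')\le g(e)^2+g(e')^2$ and symmetry.

To bound $\mathbb ED$, give each vertex the color that its edges assign to it most often. If $p_c$ is the fraction of the edges at $v$ that assign color $c$ to it, then
$$\mathbb E[D\mid v]=1-\sum_cp_c^2\ \ge\ 1-\max_cp_c.$$
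So $\mathbb ED$ is at least the fraction of vertex-edge incidences at which the label disagrees with this coloring. A label uses two distinct colors, so every monochromatic edge has such an incidence. Hence $\mathbb ED\ge\eta/2$.

Let $\Delta=\mathbb E[g^2]-\Phi_1(h)$. We have shown that $\Delta\ge\frac13\operatorname{Var}g+\frac23\mathbb E[g(e)^2D]$. It follows that $\Delta\ge\frac13\operatorname{Var}g$, and also that
$$\Delta\ \ge\ \tfrac13\,\mathbb E\big[\big((g(e)-\mathbb Eg)^2+g(e)^2\big)D\big]\ \ge\ \tfrac16(\mathbb Eg)^2\,\mathbb ED\ \ge\ \tfrac{\eta}{12}(\mathbb Eg)^2.$$
Therefore $\mathbb E[g^2]=\operatorname{Var}g+(\mathbb Eg)^2\le(3+12/\eta)\Delta\le15\Delta/\eta$. This is (3) for $m=1$.

For $m>1$, split off the first coordinate, writing $x=(e,x')$, $a=(a_1,a')$ and $z=(z_1,z')$. Define the nonnegative functions
$$h^{z'}(e,a_1)=\big(P_{m-1}\,h((e,\cdot),(a_1,\cdot))\big)(z'),\qquad h_e(x',a')=\sum_{a_1}h((e,x'),(a_1,a')).$$
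Since $P_m$ is the tensor product of $P_1$ and $P_{m-1}$, we have $(P_mh)(z_1,z')=(P_1h^{z'})(z_1)$. By linearity, $\sum_{a_1}h^{z'}(e,a_1)=(P_{m-1}h_e)(z')$. The case $m=1$ and the induction hypothesis give
$$\Phi_m(h)=\sum_{z'}\nu(z')\,\Phi_1(h^{z'})\ \le\ \theta\,\mathbb E_e\,\Phi_{m-1}(h_e)\ \le\ \theta^m\,\mathbb E_x\,\bar h(x)^2.$$

Finally, let $h$ be the indicator of $\{(x,\sigma(x)):x\in Q'\}$. The probability in (ii) equals $\sum_{z\in Y'}\nu(z)(P_mh)(z)$. By Cauchy–Schwarz and (3), it is at most
$$\sqrt{\nu(Y')\,\Phi_m(h)}\ \le\ \beta\sqrt{\nu(Y')\,|Q'|/|Q|},$$
and (ii) follows. □

**Levels and windows.** We next describe a structure that both of our reductions use.

- A **site** is a tuple $x=(x_1,\dots,x_W)\in Q^W$. We write $x_{-i}$ for $x$ without its $i$-th entry.
- Each site has a complete $q$-ary tree of depth $W$. Its **nodes** of depth $i$ are the pairs $(x,a)$ with $a\in A^i$, and a child extends $a$ by one label. Every node has weight $|Q|^{-W}$.
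- For $i\in[W]$, a **partner** of level $i$ is a tuple $(i,x_{-i},a',z)$ with $a'\in A^{i-1}$ and $z\in Y$. Its weight is $\nu(z)|Q|^{-(W-1)}$.
- For each node $(x,a)$ of depth $i\ge1$ and each view $s\in U$, there is a **link** of level $i$. It joins $(x,a)$ to the partner
$$\big(i,\ x_{-i},\ (a_1,\dots,a_{i-1}),\ \varphi(x_i,a_i,s)\big).$$
Every link has weight $\omega=|Q|^{-W}|U|^{-1}$.

We denote all these weights by $\mu$. The links at a node of positive depth together weigh as much as the node, and the links of level $i$ have total weight $q^i$.

Let $T=q^W$. The **windows of level $i$** are obtained by cutting $[T]$ into consecutive blocks of length $q^i$, so the overlap is $W$. A **demand** is a link together with a window of the same level, and it has weight $\omega$. The demands of each level have total weight $T$, so all demands together have weight $WT$.

A **configuration** is a pair $(B,Z)$, where $B$ is a set of leaves and $Z$ is a set of partners. Its **price** is $\mu(B)+\beta\mu(Z)$. A node is **covered** if its subtree contains a leaf of $B$. The configuration **serves** a link if the node of the link is covered and its partner belongs to $Z$.

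**Lemma 2.** *(i) If $H$ is 3-colorable, then there are configurations $(B_t,Z_t)$ for $t\in[T]$, each of price $1+\varepsilon$, such that the link of every demand is served at some instant of its window.*

*(ii) If $H$ is $\eta$-far, then the total weight of the links served by any configuration is at most $1+\varepsilon$ times its price.*

*Proof.* (i) Write $t-1=\sum_{i=1}^Wt_iq^{i-1}$ with $0\le t_i<q$. Let $B_t$ contain the leaf $(x,(\sigma_{t_1}(x_1),\dots,\sigma_{t_W}(x_W)))$ of each site $x$, so that $\mu(B_t)=1$. Let $Z_t$ consist of all partners that are linked to covered nodes.

Fix $i$ and $x_{-i}$. The first $i-1$ labels of the chosen leaf do not depend on $x_i$. By Lemma 1(i), the partners in $Z_t$ with these values of $i$ and $x_{-i}$ have total weight $|Q|^{-(W-1)}$. Hence $\mu(Z_t)=W$, and the price is $1+\beta W=1+\varepsilon$.

As $t$ runs through a window of level $i$, the digits $t_1,\dots,t_i$ take all possible values. So every node of depth $i$ is covered at some instant of the window, and at that instant all its links are served.

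(ii) Let $b_i$ be the weight of the covered nodes of depth $i$, so that $b_0\le\dots\le b_W=\mu(B)$. For each covered node that is not a leaf, mark one covered child. The unmarked covered nodes of depth $i\ge1$ have weight $b_i-b_{i-1}$, and so do their links.

To handle the marked nodes of depth $i$, fix $x_{-i}$ and $a'\in A^{i-1}$. Let $Q'$ be the set of questions $x_i$ for which $(x,a')$ is covered. For $x_i\in Q'$, let $\sigma(x_i)$ be the last label of the marked child of $(x,a')$. Let $Y'=\{z:(i,x_{-i},a',z)\in Z\}$. By Lemma 1(ii), the served links at these marked children have weight at most
$$|Q|^{-(W-1)}\,\beta\left(\frac{|Q'|}{|Q|}+\nu(Y')\right).$$
The sum of these bounds over $x_{-i}$ and $a'$ is $\beta(b_{i-1}+\mu(Z^i))$, where $Z^i$ is the set of partners of level $i$ in $Z$. Thus the served links have total weight at most
$$\sum_{i=1}^W\big(b_i-b_{i-1}+\beta b_{i-1}+\beta\mu(Z^i)\big)\ \le\ (1+\varepsilon)\mu(B)+\beta\mu(Z).\qquad\square$$

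**The leasing instance.** The set $V$ consists of all nodes, all partners, and one more vertex $o$. Put $\lambda=2W/\varepsilon$ and, for $0\le i\le W$,
$$n_i=\lambda^i\,|V|/\varepsilon,\qquad\rho_i=\omega/n_i.$$
Join each node of depth $i\ge1$ to its parent by an edge of length $\rho_i$. Join each node of depth 0 and each partner to $o$ by an edge of length $\rho_0$. Let $d$ be the metric of the resulting tree.

The facilities are the nodes of depth $W$ and the partners. We set $M=K=\delta_1=1$. Leasing a node $u$ costs $\mu(u)$, and leasing a partner $w$ costs $\beta\mu(w)$. Thus the facilities active at an instant form a configuration, whose price is the leasing cost paid for that instant.

For each demand of level $i$, with node $u$, partner $w$ and window $I$, we create $n_i$ copies of the request $(u,w,I)$. (If distinct requests are preferred, each copy can be given its own client, attached to $u$ by an edge of negligible length.)

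**Lemma 3.** *If $H$ is 3-colorable, then the optimum is at most $(1+3\varepsilon)T$. If $H$ is $\eta$-far, then it is at least $WT/(1+\varepsilon)$.*

*Proof.* Suppose that $H$ is 3-colorable. Lease the configurations of Lemma 2(i), so that $L=(1+\varepsilon)T$. Buy the whole tree as the core, so that $S\le|V|\rho_0=\varepsilon\omega\le\varepsilon T$.

Serve each request at an instant at which its link is served. A request of level $i$ then walks from its node down to an active leaf, and reaches its partner from there for free. It pays at most $\sum_{j>i}\rho_j\le2\rho_i/\lambda$. So each demand pays at most $2\omega/\lambda$ in total, and $C\le2WT/\lambda=\varepsilon T$.

Now suppose that $H$ is $\eta$-far, and consider any solution. Call a demand *met* if the active facilities serve its link at some instant of its window. A link and an instant determine exactly one demand. By Lemma 2(ii), the met demands therefore have total weight at most $(1+\varepsilon)L$.

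Consider an unmet demand of level $i$, with node $u$ and partner $w$, and any instant $t$ of its window. Either $u$ is not covered, in which case $d(u,X_t)\ge\rho_i$, or $w$ is not active, in which case $d(w,X_t)\ge\rho_0\ge\rho_i$. Moreover, $d(u,w)\ge\rho_i$. By (2), each of the $n_i$ requests of this demand pays at least $\rho_i$, so together they pay at least $\omega$.

Thus $C\ge WT-(1+\varepsilon)L$, which gives $L+C\ge WT/(1+\varepsilon)$. □

*Proof of Theorem 3.* The ratio between the two bounds of Lemma 3 is greater than $(1-4\varepsilon)W$. The instance has overlap $W$ and $T=2^{\mathrm O(W\lg(W/\varepsilon))}$ instants. The numbers $n$ and $|V|$, and the time needed to build the instance, are at most
$$2^{\mathrm O(W\lg(W/\varepsilon)\lg N)}.\tag{4}$$
In each case below, the stated approximation would solve the problem of Theorem 4.

(a) Choose a constant $\varepsilon$ with $(1-4\varepsilon)W\ge\alpha$. Then (4) is polynomial in $N$.

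For the other two parts we take $\varepsilon=1/8$, so that the gap is greater than $W/2$.

(b) Take the largest $W$ whose instance has at most $T$ instants, and pad the instance with idle instants. Then $W=\Omega(\lg T/\lg\lg T)$, and (4) is again polynomial in $N$.

(c) Given $c<1$, choose a constant $b$ with $c(1+2/b)<1$, and take $W=\lceil\lg^bN\rceil$. Then (4) is quasi-polynomial in $N$. Also $\lg n=\mathrm O(W\lg^2N)=\mathrm O(W^{1+2/b})$, so $\lg^cn=\mathrm o(W)$.

For the second statement, take $W=\lceil N^\xi\rceil$ for an arbitrary fixed $\xi>0$. Then $\lg n=\mathrm O(W\lg^2W)$, so a factor of $\mathrm o(\lg n/(\lg\lg n)^2)$ is $\mathrm o(W)$. The resulting decision procedure runs in time $2^{\mathrm O(N^\xi\lg^2N)}$. Since $\xi$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Both arguments use only (4), so they apply to $|V|$ as well. □

## 4 Multi-commodity leasing-connected facility leasing with time windows

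In MLeCFLe-W there are also $K^E$ leasing types for core edges. An edge $e$ leased with type $k$ is active for $\delta^E_k$ instants and costs $\gamma^E_k\,d(e)$. At instant $t$, two active facilities are joined at no cost if a path of active core edges connects them.

We consider the case in which every vertex is a free facility and $K^E=\delta^E_1=\gamma^E_1=1$. Any edge that a request pays to traverse can then be leased for the same price. So the problem becomes SF-W: choose edge sets $E_1,\dots,E_T$ of minimum total length such that, for each request $(u,v,I)$, some $E_t$ with $t\in I$ connects $u$ to $v$. If $d$ is the shortest-path metric of a given weighted graph, then we may assume that only edges of that graph are used.

**Theorem 5.** *SF-W on graphs of treewidth at most 2 has a polynomial-time $W$-approximation, and statements (a), (b) and (c) of Theorem 3 hold for it. In particular, these statements hold for MLeCFLe-W with $\gamma_1^E=1$.*

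*Proof.* Bateni, Hajiaghayi and Marx [3] showed that the Steiner forest problem can be solved exactly in polynomial time on graphs of treewidth at most 2. For each distinct window $I$, compute an optimum forest for the requests with that window, and lease it at any instant of $I$. If $E^*_1,\dots,E^*_T$ is an optimum solution, then this forest costs at most $\sum_{t\in I}d(E^*_t)$. Each instant lies in at most $W$ distinct windows, so we obtain a $W$-approximation.

For the lower bounds, we realize the structure of Section 3 with edges. Let $\kappa=1/\varepsilon$. For each site $x$, start with one **segment** from a common vertex $o$ to a new vertex $o_x$. This segment is **tagged** with the node of depth 0 of $x$.

For $i=1,\dots,W$, replace each segment tagged with a node of depth $i-1$ by $q$ internally disjoint **chains** between its ends, one for each child $u$ of that node. The chain for $u$ is a path of $\kappa$ segments tagged with $u$, and its $\kappa-1$ inner vertices are **terminals** of $u$. The segments tagged with leaves are the edges of the graph. Each of them has length $|Q|^{-W}\kappa^{-W}$.

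Number the segments of each chain from 1 to $\kappa$, in order. The **position** of a segment is the position of the segment that its chain replaced, followed by its own number. The initial segment has the empty position. A node of depth $i\ge1$ thus tags exactly one segment at each position in $[\kappa]^i$, and it has $(\kappa-1)\kappa^{i-1}$ terminals.

Join each partner $w$ to $o$ by an edge of length $\beta\mu(w)$. The graph consists of series-parallel graphs glued at $o$, so its treewidth is at most 2. For each demand with node $u$, partner $w$ and window $I$, create a request $(v,w,I)$ for every terminal $v$ of $u$.

Suppose that $H$ is 3-colorable. The edges tagged with a leaf of site $x$ form a path from $o$ to $o_x$. This path has length $|Q|^{-W}$, and it visits all terminals of the leaf and of its ancestors. At instant $t$, lease these paths for the leaves in $B_t$, together with the edges of the partners in $Z_t$. By Lemma 2(i), this is a feasible solution of cost $(1+\varepsilon)T$.

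Now suppose that $H$ is $\eta$-far, and let $E_1,\dots,E_T$ be feasible. Let $Z_t$ be the set of partners whose edge is in $E_t$. For $\pi\in[\kappa]^W$, let $B^\pi_t$ be the set of leaves whose edge at position $\pi$ is in $E_t$. If $\pi$ is chosen uniformly at random, then the expected price of $(B^\pi_t,Z_t)$ is exactly $d(E_t)$.

For a node $u$ of depth $i\ge1$, let $c_t(u)$ be the number of terminals of $u$ that $E_t$ connects to $o$. We claim that
$$c_t(u)\ \le\ \kappa^i\,\Pr_\pi[\,u\text{ is covered by }B^\pi_t\,].\tag{5}$$

Each segment has been expanded into a subgraph that meets the rest of the graph only at the two ends of the segment. Call the segment *crossed* if $E_t$ connects its ends within this subgraph.

Suppose that the terminal between segments $j$ and $j+1$ of a chain is connected to $o$. Then either all of the segments $1,\dots,j$ are crossed, or all of the segments $j+1,\dots,\kappa$ are. Map the terminal to segment $j$ if the first alternative holds, and to segment $j+1$ otherwise. The first alternative holds for an initial range of values of $j$, so this map is injective. Hence at least $c_t(u)$ segments tagged with $u$ are crossed.

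If a segment that is not an edge is crossed, then all the segments of one of the chains that replaced it are crossed. Apply this repeatedly to a crossed segment tagged with $u$, at position $\pi'$. For every $\pi$ that extends $\pi'$, we find an edge of $E_t$ at position $\pi$ that is tagged with a leaf in the subtree of $u$. So $u$ is covered by $B^\pi_t$ for all such $\pi$. Different segments tagged with $u$ give disjoint events, each of probability $\kappa^{-i}$, and (5) follows.

Consider a demand of level $i$ with node $u$, partner $w$ and window $I$. Each terminal of $u$ must be connected to $o$ at some instant $t\in I$ with $w\in Z_t$. By (5),
$$1-\varepsilon=\frac{(\kappa-1)\kappa^{i-1}}{\kappa^i}\ \le\ \sum_{t\in I}\Pr_\pi[\,(B^\pi_t,Z_t)\text{ serves the link of the demand}\,].$$
Multiply by $\omega$, sum over all demands, and apply Lemma 2(ii) to each configuration $(B^\pi_t,Z_t)$. We obtain
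$$(1-\varepsilon)\,WT\ \le\ (1+\varepsilon)\sum_td(E_t).$$

The gap between the two cases is at least $W(1-\varepsilon)/(1+\varepsilon)^2>(1-4\varepsilon)W$. The windows are those of Section 3, and the size of the instance is bounded by (4). So the choices of $W$ and $\varepsilon$ in the proof of Theorem 3 give (a), (b) and (c). □

## 5 Future research directions

For MCFLe-W with $M=1$, our upper and conditional lower bounds differ by a factor of $\lg\lg T$ in terms of the number of instants, and by $(\lg\lg n)^2$ in terms of the number of requests. The first gap arises because each level of our construction multiplies the window length by a polynomial in $W$. It would be interesting to close these gaps, and to prove a nearly logarithmic bound in $n$ assuming only $\mathrm P\ne\mathrm{NP}$. We also leave open whether the factor $\mathrm O(\lg W)$ of Theorem 1 is best possible.

## References

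1. Anthony, B.M., Gupta, A.: Infrastructure leasing problems. In: Integer Programming and Combinatorial Optimization, LNCS, vol. 4513, pp. 424–438 (2007)
2. Azar, Y., Touitou, N.: Beyond tree embeddings – a deterministic framework for network design with deadlines or delay. In: Proc. 61st IEEE Symp. Found. Comput. Sci. (2020). arXiv:2004.07946
3. Bateni, M., Hajiaghayi, M., Marx, D.: Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. J. ACM 58(5) (2011)
4. Bosman, T., Olver, N.: Improved approximation algorithms for inventory problems. In: Integer Programming and Combinatorial Optimization (2020). arXiv:1912.00101
5. Chlebík, M., Chlebíková, J.: The Steiner tree problem on graphs: Inapproximability results. Theor. Comput. Sci. 406(3), 207–214 (2008)
6. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. 46th ACM Symp. Theory Comput. pp. 624–633 (2014)
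7. Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM J. Comput. 32(1), 172–195 (2002)
8. Fotakis, D.: On the competitive ratio for online facility location. Algorithmica 50(1), 1–57 (2008)
9. Guha, S., Khuller, S.: Greedy strikes back: Improved facility location algorithms. J. Algorithms 31(1), 228–248 (1999)
10. Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: Proc. 35th ACM Symp. Theory Comput. pp. 585–594 (2003)
11. Imase, M., Waxman, B.M.: Dynamic Steiner tree problem. SIAM J. Discrete Math. 4(3), 369–384 (1991)
12. Khodaverdian, A., Weitz, B., Wu, J., Yosef, N.: Steiner network problems on temporal graphs. arXiv:1609.04918 (2016)
13. Li, S., Mäcker, A., Markarian, C., Meyer auf der Heide, F., Riechers, S.: Towards flexible demands in online leasing problems. In: Computing and Combinatorics, LNCS, vol. 9198, pp. 277–288 (2015)
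14. de Lima, M.S., San Felice, M.C., Lee, O.: Connected facility leasing problems. In: Proc. Italian Conf. Theor. Comput. Sci. (2017)
15. Meyerson, A.: The parking permit problem. In: Proc. 46th IEEE Symp. Found. Comput. Sci. pp. 274–282 (2005)
16. Nagarajan, C., Williamson, D.P.: Offline and online facility leasing. Discrete Optim. 10(4), 361–370 (2013)
17. Nagarajan, V., Shi, C.: Approximation algorithms for inventory problems with submodular or routing costs. Math. Program. 160, 225–244 (2016)
18. Petrank, E.: The hardness of approximation: Gap location. Comput. Complexity 4, 133–157 (1994)
19. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: Proc. 29th ACM Symp. Theory Comput. pp. 265–274 (1997)
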